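\documentclass[12pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\X}{{\mathcal X}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\add}{\operatorname{add}({\mathcal N})}
\newcommand{\cof}{\operatorname{cof}({\mathcal N})}

\begin{document}

\title{Measurable Norms, Point Evaluations and Null-Additive Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holmes and Sengupta showed that the Hilbert space of a continuous kernel can be completed to an abstract Wiener space of functions on any prescribed countable dense set. We determine how far the word `countable' can be relaxed. The least cardinality at which their conclusion can fail is the additivity of Lebesgue measure. A subset of $\R^d$, or of any second countable locally compact group, works for every continuous kernel exactly when it is null-additive. Whether their result is best possible is therefore independent of ZFC. We also show that no Borel condition on the kernel decides whether a whole interval can be used.
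\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A Gaussian model for regression starts from an input space $\X$ and a kernel $K:\X\times\X\to\R$. When the reproducing kernel Hilbert space (RKHS) $H$ of $K$ is infinite-dimensional, the Gaussian measure lives on a larger Banach space $B$, the completion of $H$ in a measurable norm. Holmes and Sengupta \cite{HS} used this setting to express spline and ridge predictions through the Gaussian Radon transform. They also asked whether the elements of $B$ can be regarded as functions. For this one wants the evaluations
\begin{equation}\label{E:eval}
H\to\R: f\mapsto f(p)
\end{equation}
to be continuous in the measurable norm. Call a set $D\subset\X$ {\em admissible} if one measurable norm achieves this for all $p\in D$. For a continuous kernel on a separable space, Propositions 4.1 and 4.2 of \cite{HS} show that every countable dense set is admissible, and that $B$ can be chosen to consist of functions on it.

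The case $D=\X$ has received much attention, partly because of learning in reproducing kernel Banach spaces \cite{ZXZ}. For Hilbert spaces of paths see \cite{Dri, LB}, and Steinwart \cite{St}, who shows that Brownian paths lie in no RKHS on $[0,1]$. For Banach spaces see \cite{DFL} and the recent work of Karvonen and S{\o}rensen \cite{KS}. Belyaev's stationary processes that are unbounded on every interval \cite{Bel} show that $\X$ need not be admissible. We know of no result that locates the boundary between the countable sets and the whole space. In this paper:
\begin{itemize}
\item We show that every set of cardinality less than $\add$ is admissible, where $\add$ is the least number of Lebesgue null sets whose union is not null. This is exact: for the Gaussian RBF kernel on a suitable subset of $\ell^2$ of cardinality $\add$, no other set is admissible (Theorem \ref{T:card}).
\item We show that $D\subset\R^d$ is admissible for every continuous kernel if and only if $D+N$ is null for every null set $N$. The same holds in every second countable locally compact group (Theorem \ref{T:univ}). In particular, the only Borel sets with this property are the countable ones, and the existence of an uncountable one in $\R^d$ is independent of ZFC.
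\item We show that the continuous kernels on $[0,1]$ for which $[0,1]$ is admissible do not form a Borel set, even if attention is restricted to bounded Gaussian processes (Theorem \ref{T:borel}).
\end{itemize}
The positive statements always produce a Hilbert space $B$. The negative statements in the first two items exclude every Banach space of functions with continuous evaluations, separable or not.

\subsection{From one null set to many}

Suppose the training inputs fill out $\X$. At each fixed $p$ the spline predictions converge almost surely, with an exceptional null set that depends on $p$. If $D$ is admissible then a single null set serves for all $p\in D$. So admissibility forces a certain union of null sets to be null. Our main point is that these very special Gaussian null sets are as hard to unite as arbitrary ones.

The link is approximation by finite sets of prescribed sizes, a technique we take from set theory. Bartoszy\'nski \cite{Bar} and Raisonnier and Stern \cite{RS} used it to study $\add$. Lemma \ref{L:baire} and the two codings of null sets in Section \ref{S:card} come from that work. Shelah \cite{Sh} used it to characterize the null-additive subsets of the Cantor group, Zindulka \cite{Zi} gave a metric form of that characterization, and Weiss \cite{We} transferred null-additivity between the Cantor group and the real line. The equivalence (a)$\Leftrightarrow$(b) in Theorem \ref{T:univ} extends Shelah's theorem to all second countable locally compact groups; we have not found this extension in the literature. For another appearance of such cardinals in the theory of normed spaces, see \cite{BS}.

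Section \ref{S:back} collects the tools. Sections \ref{S:card}, \ref{S:univ} and \ref{S:whole} treat the three results in order. Appendix \ref{A:cover} proves the covering lemma that handles general groups, and Appendix \ref{A:std} proves two standard facts about null sets.

\section{Background}\label{S:back}

\subsection{Kernels and measurable norms}\label{ss:norms}

Throughout, $\N=\{1,2,\ldots\}$, the space $\X$ is separable, and a {\em kernel} is a continuous, symmetric, positive semidefinite function $K:\X\times\X\to\R$. Its RKHS $H$ is separable, has norm $\|\cdot\|$, and satisfies $f(p)=\la K_p,f\ra$, where $K_p=K(p,\cdot)$. The map $p\mapsto K_p$ is continuous, because
\begin{equation}\label{E:dist}
\|K_p-K_q\|^2=K(p,p)-2K(p,q)+K(q,q).
\end{equation}

Following Gross \cite{Gr}, a norm $|\cdot|$ on $H$ is {\em measurable} if for each $\epsilon>0$ some finite-dimensional subspace $F_\epsilon$ has this property: on every finite-dimensional subspace orthogonal to $F_\epsilon$, the set $\{|f|>\epsilon\}$ has standard Gaussian measure less than $\epsilon$. We use four standard facts (see \cite{Gr, Bog, LT}). Here and below $\xi_1,\xi_2,\ldots$ are independent standard normal variables.
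\begin{enumerate}
\item If $A$ is an injective Hilbert-Schmidt operator on $H$, then $|f|=\|Af\|$ is a measurable norm.
\item If $B$ is the completion of $H$ in a measurable norm and $(e_j)$ is an orthonormal sequence in $H$, then $\sum_j\xi_je_j$ converges in $B$ almost surely. (For bases this is \cite[Theorem 3.5.1]{Bog}. Subseries follow by changing the signs of the other terms and averaging.)
\item Sudakov's inequality: if $(Z_1,\ldots,Z_l)$ is a centered Gaussian vector and $\E(Z_i-Z_j)^2\geq\epsilon^2$ for $i\neq j$, then $\log l\leq c_0\epsilon^{-2}(\E\max_i|Z_i|)^2$, with $c_0$ absolute.
\item Concentration: if $(Z_1,\ldots,Z_l)$ is a centered Gaussian vector with variances at most $\sigma^2$, and $Z=\max_i|Z_i|$, then $\PP(Z\leq \E Z-u)\leq e^{-u^2/(2\sigma^2)}$ for $u\geq0$.
\end{enumerate}

\begin{definition}
A set $D\subset\X$ is {\em admissible} for $K$ if there is a measurable norm on $H$ in which \eqref{E:eval} is continuous for every $p\in D$. It is {\em Hilbert admissible} if this norm can be taken of the form in fact (1).
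\end{definition}

If $H$ is finite-dimensional then every set is Hilbert admissible. In general, both properties survive the addition of a countable dense set: apply \cite[Proposition 4.1]{HS}, whose norm has the form in fact (1), and add the two norms or their squares.

For dense $D$, admissibility is exactly what is needed to obtain an abstract Wiener space of functions on $D$ with continuous evaluations. Indeed, let $B_0\subset B$ be the common kernel of the extended evaluations. Then $B_0\cap H=\{0\}$, since the elements of $H$ are continuous. By \cite[Lemma 4.1]{HS}, this implies that $B/B_0$ is again the completion of $H$ in a measurable norm. Its elements are determined by their values on $D$. It is a Hilbert space if $B$ is.

\subsection{The Gaussian Radon transform and simultaneous prediction}

Let $(e_j)$ be an orthonormal basis of $H$, and take the $\xi_j$ to be the coordinates on $\R^\N$. The Gaussian process with covariance $K$ is given by
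\begin{equation}\label{E:series}
\tilde K_p=\sum_j\xi_je_j(p),
\end{equation}
which converges almost surely for each $p$. We say that \eqref{E:series} {\em converges simultaneously on $D$} if, outside one null subset of $\R^\N$, it converges at every $p\in D$.

To see what this means for prediction, let $(e_j)$ arise by the Gram-Schmidt process from linearly independent functions $K_{q_1},K_{q_2},\ldots$ with dense span. The $n$-th partial sum of \eqref{E:series} lies in the span of $K_{q_1},\ldots,K_{q_n}$ and takes the value $y_j=\tilde K_{q_j}$ at $q_j$ for $j\leq n$. Hence it is the spline through the first $n$ observations. By \cite[Theorem 3.1]{HS} its value at $p$ is the Gaussian Radon transform
$$G\tilde K_p\bigl(\{f\in H: f(q_1)=y_1,\ldots,f(q_n)=y_n\}\bigr).$$
Simultaneous convergence says that, almost surely, these predictions converge at all points of $D$ at once.

\begin{definition}
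A set $D\subset\X$ is {\em Gaussian bounded} for $K$ if
$$\sup\Bigl\{\E\max_{p\in F}|\tilde K_p| : F\subset D\text{ finite}\Bigr\}<\infty.$$
It is {\em $\sigma$-bounded} if it is a countable union of Gaussian bounded sets.
\end{definition}

These notions depend only on the restriction of $K$ to $D\times D$. Put
$$g_n=\lceil\exp(8^n)\rceil.$$
By fact (3), if $D$ is Gaussian bounded then for all sufficiently large $n$
\begin{equation}\label{E:sud}
\text{every subset of $D$ with $\|K_p-K_q\|\geq2^{-n}$ for $p\neq q$ has at most $g_n$ points.}
\end{equation}

The following lemma, proved in Appendix \ref{A:std}, will be used three times.

\begin{lemma}\label{L:baire}
Let $\Omega$ be a Polish space with a non-zero $\sigma$-finite Borel measure. For each $p$ in a set $D$ let $O_1(p),O_2(p),\ldots$ be open subsets of $\Omega$, and suppose that $\bigcup_{p\in D}\bigcap_jO_j(p)$ is null. Then $D$ is a countable union of sets $D_i$, for each of which there are an index $j_i$ and a relatively compact Borel set $C_i$ of positive measure such that
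$$C_i\cap O_{j_i}(p)=\emptyset\qquad\text{for all }p\in D_i.$$
\end{lemma}

\begin{prop}\label{P:chain}
If $D$ is admissible, then \eqref{E:series} converges simultaneously on $D$ for every orthonormal basis. If it does so for one orthonormal basis, then $D$ is $\sigma$-bounded.
\end{prop}

\begin{proof}
For the first assertion, apply the extended evaluations to the series in fact (2).

For the second, let $O_j(p)\subset\R^\N$ be the open set on which some partial sum of \eqref{E:series} exceeds $j$ in absolute value. The series diverges on $\bigcap_jO_j(p)$, so Lemma \ref{L:baire} applies. Fix $i$ and write $j=j_i$ and $c=\PP(C_i)$. For finite $F\subset D_i$ we have
$$\PP\Bigl(\max_{p\in F}|\tilde K_p|\leq j\Bigr)\geq c.$$
Taking $F$ to be a single point shows that $\tilde K_p$ has standard deviation at most $j/c$ for $p\in D_i$. Fact (4) now gives
$$\E\max_{p\in F}|\tilde K_p|\leq j+(j/c)\sqrt{2\log(1/c)},$$
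and this bound does not depend on $F$.
\end{proof}

A set $D$ is also $\sigma$-bounded whenever some version of $(\tilde K_p)_{p\in D}$ has its paths in a Banach space of functions on $D$ with continuous evaluations, separable or not. Indeed, the paths are bounded on the set of those $p$ whose evaluation has norm at most $i$, and an almost surely finite supremum of countably many jointly Gaussian variables is integrable.

\subsection{Null sets and approximation by finite sets}

We write $\limsup E_n$ for the set of points that lie in infinitely many $E_n$. The next lemma is also proved in Appendix \ref{A:std}.

\begin{lemma}\label{L:null}
Let $N$ be a null set for a Haar measure $m$ on a second countable locally compact group, and let $\eta_n>0$. There are compact sets $E_n$ with $m(E_n)<\eta_n$ and $N\subset\limsup E_n$.
\end{lemma}

\begin{definition}
Let $(h_n)$ be a sequence of positive integers and $(r_n)$ a sequence of positive reals. A subset $D$ of a metric space is {\em $(h_n,r_n)$-small} if there are sets $S_n$, with at most $h_n$ points, such that each $p\in D$ is within distance $r_n$ of a point of $S_n$ for all but finitely many $n$.
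\end{definition}

Taking at stage $n$ the union of the sets $S_n$ belonging to the first $n$ pieces, we see that
\begin{equation}\label{E:union}
\text{a countable union of $(h_n,r_n)$-small sets is $(nh_n,r_n)$-small.}
\end{equation}
All of our measurable norms come from the following refinement of the construction in \cite[Proposition 4.1]{HS}.

\begin{lemma}\label{L:HS}
For every $(h_n)$ there are numbers $\epsilon_n>0$ with the following property. If $T$ is an $(h_n,\epsilon_n)$-small subset of a separable Hilbert space $H$, then there is an injective Hilbert-Schmidt operator $A$ on $H$ such that $\la v,\cdot\ra$ is continuous in the norm $\|A\cdot\|$ for every $v\in T$.
\end{lemma}

\begin{proof}
Put
$$d_n=n+h_1+\cdots+h_n,\qquad a_n=2^{-n}d_n^{-1/2},\qquad \epsilon_n=2^{-n}a_{n+1}.$$
Let $S_n$ be the finite sets for $T$, and let $(b_n)$ be a dense sequence in $H$. Let $V_n$ be the span of $S_1,\ldots,S_n$ and $b_1,\ldots,b_n$, with $V_0=\{0\}$. Let $P_n$ be the orthogonal projection onto $V_n\cap V_{n-1}^\perp$. These projections sum strongly to the identity, and $P_n$ has rank at most $d_n$. Hence $A=\sum_na_nP_n$ is injective and Hilbert-Schmidt.

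If $v\in T$ then $\|P_{n+1}v\|\leq\operatorname{dist}(v,V_n)\leq\epsilon_n$ for all large $n$. So $c_v=\sum_n\|P_nv\|/a_n$ is finite, and
$$|\la v,f\ra|\leq\sum_n\|P_nv\|\,\|P_nf\|\leq c_v\|Af\|$$
for all $f\in H$.
\end{proof}

\section{The Cardinality of an Admissible Set}\label{S:card}

Recall that $\add$ is the least number of Lebesgue null subsets of $\R$ whose union is not null. It is uncountable and at most $2^{\aleph_0}$. On the input space $\ell^2=\ell^2(\N\times\N)$, with standard basis $(e_{n,k})$, consider the Gaussian RBF kernel
\begin{equation}\label{E:rbf}
K(p,q)=\exp\bigl(-\|p-q\|_2^2\bigr).
\end{equation}

\begin{theorem}\label{T:card}
\leavevmode
\begin{itemize}
\item[(i)] For every kernel, every set of cardinality less than $\add$ is Hilbert admissible.
\item[(ii)] There is a set $\X\subset\ell^2$ of cardinality $\add$ such that, for the kernel \eqref{E:rbf} on $\X$, every $\sigma$-bounded set has cardinality less than $\add$.
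\end{itemize}
Thus, for the kernel in (ii), a set is admissible exactly when its cardinality is less than $\add$.
\end{theorem}

The theorem rests on a translation between inputs and null sets that works in both directions.

\begin{prop}\label{P:maps}
\leavevmode
\begin{itemize}
\item[(i)] For every kernel one can assign a null set $N_p\subset\R$ to each $p\in\X$, in such a way that $D$ is Hilbert admissible whenever $\bigcup_{p\in D}N_p$ is null.
\item[(ii)] One can assign a point $p_N\in\ell^2$ to each null set $N\subset\R$, in such a way that $\bigcup\{N:p_N\in D\}$ is null whenever $D$ is $\sigma$-bounded for \eqref{E:rbf}.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{T:card}]
Part (i) is immediate from Proposition \ref{P:maps}(i).

For (ii), let $\kappa=\add$ and choose null sets $Z_\alpha$, for $\alpha<\kappa$, whose union $Z$ is not null. The sets $N_\alpha=\bigcup_{\beta\leq\alpha}Z_\beta$ are null and increase with $\alpha$. Put $\X=\{p_{N_\alpha}:\alpha<\kappa\}$.

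Let $D\subset\X$ be $\sigma$-bounded. The set of $\alpha$ with $p_{N_\alpha}\in D$ is bounded in $\kappa$. Otherwise the corresponding $N_\alpha$ would have union $Z$, contrary to Proposition \ref{P:maps}(ii). Hence $D$ has cardinality less than $\kappa$. The same argument shows that $\X$ is not $\sigma$-bounded. By part (i) and Proposition \ref{P:chain}, the cardinality of $\X$ is therefore exactly $\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:maps}]
(i) Let $\Omega=[0,1]^{\N\times\N}$ carry the product of Lebesgue measures. It is isomorphic to $[0,1]$ as a measure space, so it is enough to find the sets $N_p$ in $\Omega$.

Take $\epsilon_n$ from Lemma \ref{L:HS} for $h_n=n4^n$, and fix a dense sequence $(v_k)$ in $H$. For each $p$ choose $k_p:\N\to\N$ with $\|K_p-v_{k_p(n)}\|\leq\epsilon_n$ for all $n$. Set
$$O_j(p)=\bigcup_{n\geq j}\bigl\{\omega:\omega_{n,k_p(n)}<2^{-n}\bigr\},\qquad N_p=\bigcap_jO_j(p).$$
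Each $O_j(p)$ is open, and $N_p$ is null by the Borel-Cantelli lemma.

Suppose that $\bigcup_{p\in D}N_p$ is null, and take $D_i$, $j_i$, $C_i$ from Lemma \ref{L:baire}. Let $n\geq j_i$. If $k_p(n)$ takes at least $l$ values as $p$ runs over $D_i$, then by independence
$$0<\PP(C_i)\leq(1-2^{-n})^l\leq\exp(-l2^{-n}).$$
So for large $n$ there are at most $4^n$ such values, and $\{K_p:p\in D_i\}$ is $(4^n,\epsilon_n)$-small. By \eqref{E:union} and Lemma \ref{L:HS}, the set $D$ is Hilbert admissible.

(ii) For each $n$ list, as $E_{n,1},E_{n,2},\ldots$, the finite unions of open intervals with rational endpoints that have measure less than $2^{-n}/g_n$. Every compact set of measure less than $2^{-n}/g_n$ lies in one of them. By Lemma \ref{L:null} we can choose, for each null set $N$, a function $k_N:\N\to\N$ with $N\subset\limsup E_{n,k_N(n)}$. Put
$$p_N=\sum_n2^{-n}e_{n,k_N(n)}.$$
If $k_N(n)\neq k_{N'}(n)$ then $\|p_N-p_{N'}\|_2^2\geq2\cdot4^{-n}$, and \eqref{E:dist} gives
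$$\|K_{p_N}-K_{p_{N'}}\|^2\geq2\bigl(1-e^{-2\cdot4^{-n}}\bigr)\geq4^{-n}.$$

It is enough to treat a Gaussian bounded set $D$. By \eqref{E:sud}, the set $J_n=\{k_N(n):p_N\in D\}$ has at most $g_n$ elements for large $n$. For such $n$ the set $E_n=\bigcup_{k\in J_n}E_{n,k}$ has measure at most $2^{-n}$. Every $N$ with $p_N\in D$ is contained in $\limsup E_n$, which is null.
\end{proof}

\begin{cor}\label{C:aleph}
There is a kernel on an uncountable separable metric space whose only admissible sets are the countable ones if and only if $\add=\aleph_1$.
\end{cor}

This follows at once from Theorem \ref{T:card}. The equality $\add=\aleph_1$ holds under the continuum hypothesis, and fails under Martin's axiom with $2^{\aleph_0}>\aleph_1$ \cite{MS}. So the existence of such a kernel is independent of ZFC, provided that ZFC is consistent.

Proposition \ref{P:maps} also counts the measurable norms needed to serve all inputs. Let $\cof$ be the least size of a family of null sets such that every null set lies in one of them. For $Z$ in such a family, the sets $\{p:N_p\subset Z\}$ are admissible and cover $\X$. Conversely, part (ii) turns any cover of $\ell^2$ by admissible sets into such a family. Thus $\cof$ admissible sets always suffice to cover $\X$, and for \eqref{E:rbf} on $\ell^2$ no smaller number does.

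\section{Sets that are Admissible for Every Kernel}\label{S:univ}

We now fix $D$ and let the kernel vary. In this section $\X$ is a second countable locally compact group, such as $\R^d$. Let $m$ be a left Haar measure and $\rho$ a compatible left-invariant metric. A set $D\subset\X$ is {\em null-additive} if
$$DN=\{pt:p\in D,\ t\in N\}$$
is null for every null set $N$. A kernel is {\em stationary} if $K(tp,tq)=K(p,q)$ for all $t,p,q$.

\begin{theorem}\label{T:univ}
For $D\subset\X$ the following are equivalent:
\begin{itemize}
\item[(a)] $D$ is null-additive;
\item[(b)] there is a sequence $(h_n)$ such that $D$ is $(h_n,r_n)$-small for every sequence $(r_n)$;
\item[(c)] $D$ is Hilbert admissible for every kernel on $\X$;
\item[(d)] $D$ is admissible for every kernel on $\X$;
\item[(e)] the series \eqref{E:series} converges simultaneously on $D$, for every kernel on $\X$ and every orthonormal basis;
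\item[(f)] $D$ is $\sigma$-bounded for every stationary kernel on $\X$.
\end{itemize}
When $\X=\R^d$ it is enough to require (f) for the mixtures of Gaussian RBF kernels
\begin{equation}\label{E:mix}
K(p,q)=\sum_{n\geq1}4^{-n}\exp\bigl(-\|p-q\|_2^2/r_n^2\bigr),\qquad r_n>0.
\end{equation}
\end{theorem}

The proof uses a set of small measure, any $k$ separated translates of which almost cover a given compact set. It is essential that $k$ does not depend on the separation. The lemma is proved in Appendix \ref{A:cover}.

\begin{lemma}\label{L:cover}
Suppose $\X$ is not discrete. For every compact $Q\subset\X$ and every $\eta>0$ there is an integer $k=k(Q,\eta)$ with the following property. For every $r>0$ there is an open set $U$ with $m(U)<\eta$ such that
$$m(Q\setminus FU)<\eta$$
whenever $F\subset Q$ consists of $k$ points at mutual distances at least $r$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:univ}]
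Fix compact sets $Q_1\subset Q_2\subset\cdots$ whose interiors cover $\X$. The implications (c)$\Rightarrow$(d)$\Rightarrow$(e)$\Rightarrow$(f) follow from fact (1) and Proposition \ref{P:chain}.

(b)$\Rightarrow$(c). Let $K$ be a kernel, and take $\epsilon_n$ from Lemma \ref{L:HS} for $(h_n)$. Since $Q_n$ is compact, there is $r_n>0$ such that $\|K_p-K_q\|\leq\epsilon_n$ whenever $p\in Q_n$, $q\in\X$ and $\rho(p,q)\leq r_n$. The set $D$ is $(h_n,r_n)$-small, and each of its points lies in $Q_n$ for large $n$. Hence $\{K_p:p\in D\}$ is $(h_n,\epsilon_n)$-small, and Lemma \ref{L:HS} applies.

(f)$\Rightarrow$(b). Given $(r_n)$, choose unit vectors $u_n\in L^2(m)$ vanishing outside the open ball of radius $r_n/2$ about the identity. Then
$$K(p,q)=\sum_{n\geq1}4^{-n}\int u_n(p^{-1}t)\,u_n(q^{-1}t)\,dm(t)$$
is a stationary kernel. If $\rho(p,q)\geq r_n$, the two factors in the $n$-th integral are carried by disjoint sets. By \eqref{E:dist}, to which each summand contributes a non-negative amount,
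\begin{equation}\label{E:sep}
\rho(p,q)\geq r_n\quad\Longrightarrow\quad\|K_p-K_q\|\geq2^{-n}.
\end{equation}
On $\R^d$, with the Euclidean metric, the kernel \eqref{E:mix} also satisfies \eqref{E:sep}, since $2(1-e^{-1})>1$.

Write $D=\bigcup_iD_i$ with each $D_i$ Gaussian bounded. By \eqref{E:sud} and \eqref{E:sep}, for large $n$ a maximal $r_n$-separated subset of $D_i$ has at most $g_n$ points. Thus $D_i$ is $(g_n,r_n)$-small, and $D$ is $(ng_n,r_n)$-small by \eqref{E:union}. The sequence $(ng_n)$ does not depend on $(r_n)$.

(b)$\Rightarrow$(a). Let $N$ be null. Lemma \ref{L:null} gives compact sets $E_n$ with $m(E_n)<2^{-n}/h_n$ and $N\subset\limsup E_n$. Choose open sets $W_n\supset E_n$ satisfying the same bound. By compactness there is $r_n>0$ such that the closed ball $V_n$ of radius $r_n$ about the identity satisfies $V_nE_n\subset W_n$. Let $S_n$ be the finite sets showing that $D$ is $(h_n,r_n)$-small.

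If $p\in D$ and $t\in N$, then $p\in S_nV_n$ for all large $n$, and $t\in E_n$ for infinitely many $n$. Hence $DN\subset\limsup S_nW_n$. This set is null because $m(S_nW_n)\leq2^{-n}$.

(a)$\Rightarrow$(b). If $\X$ is discrete then it is countable, and (b) holds with $h_n=n$. Otherwise put $k_n=k(Q_n,2^{-n})$. Given $(r_n)$, let $U_n$ be the open set that Lemma \ref{L:cover} provides for $Q_n$, $2^{-n}$ and $r_n$. The set $N=\limsup U_n$ is null, and so $DN$ is null. We may therefore apply Lemma \ref{L:baire} to
$$O_j(p)=\bigcup_{n\geq j}pU_n,\qquad\text{for which}\qquad\bigcap_jO_j(p)=pN.$$

Fix $i$, and let $n$ be so large that $n\geq j_i$, $C_i\subset Q_n$ and $m(C_i)>2^{-n}$. For every $F\subset D_i$ we have $C_i\subset Q_n\setminus FU_n$. By the choice of $U_n$, the set $D_i\cap Q_n$ cannot contain $k_n$ points at mutual distances at least $r_n$. Maximal $r_n$-separated subsets of $D_i\cap Q_n$ now show that $D_i$ is $(k_n,r_n)$-small. Thus $D$ is $(nk_n,r_n)$-small, and $(nk_n)$ was chosen before $(r_n)$.
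\end{proof}

\subsection{Consequences}

Let $\pi:\X\to\X'$ be any continuous map between two such groups. A kernel on $\X'$ pulls back to a kernel on $\X$, and if $D$ is $\sigma$-bounded for the latter then $\pi(D)$ is $\sigma$-bounded for the former. So {\em continuous maps between these groups preserve null-additivity}. Applied to inversion, this shows that using $ND$ in place of $DN$ gives the same notion.

\begin{cor}\label{C:univ}
A Borel subset of $\R^d$ is admissible for every kernel if and only if it is countable. If ZFC is consistent, then it neither proves nor refutes that some uncountable subset of $\R^d$ is admissible for every kernel.
\end{cor}

\begin{proof}
Countable sets are null-additive. An uncountable Borel set contains a Cantor set. This can be mapped continuously onto $[0,1]$, and the map extends to a continuous map $\R^d\to\R$. Since $[0,1]$ is not null-additive, neither is the Borel set.

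Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, every set of cardinality $\aleph_1$ is admissible for every kernel, by Theorem \ref{T:card}.

For the other direction, recall that a subset of $\R$ has {\em strong measure zero} if, for any numbers $\delta_l>0$, it can be covered by intervals of lengths $\delta_1,\delta_2,\ldots$. If $D$ satisfies (b), its coordinate projections have this property: take $2r_n<\min\{\delta_l:l\leq h_1+\cdots+h_n\}$ and list the intervals of radius $r_n$ about the projected points of $S_n$, in order of $n$. Laver \cite{La} proved it consistent that every set of strong measure zero is countable. In that case $D$ is countable.
\end{proof}

Theorem \ref{T:univ} also gives the analogue of Theorem \ref{T:card} for these groups. The least cardinality of a set that is inadmissible for some kernel on $\X$ equals the least cardinality of a set that is not null-additive. For the Cantor group this is the transitive additivity of measure studied by Pawlikowski \cite{Pa}.

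\subsection{A single kernel}

If $D$ may depend on the kernel then it can always be uncountable. However, no Hausdorff measure of it can be guaranteed to be positive.

\begin{prop}\label{P:single}
\leavevmode
\begin{itemize}
\item[(i)] Every kernel on $\R^d$ has a Hilbert admissible set that meets each non-empty open set in $2^{\aleph_0}$ points.
\item[(ii)] Let $\phi$ be continuous and increasing on $[0,\infty)$, with $\phi(0)=0$. There is a kernel of the form \eqref{E:mix} for which every admissible set has Hausdorff $\phi$-measure zero.
\end{itemize}
\end{prop}

\begin{proof}
(i) The proof of (b)$\Rightarrow$(c) gives $(r_n)$ such that every $(n2^n,r_n)$-small set is Hilbert admissible. Choose $t_n>0$ with $t_{n+1}\leq\min\{t_n/3,r_n/2\}$. The subsums of $\sum_nt_n$, placed on a coordinate axis, form a Cantor set that is $(2^n,r_n)$-small. By \eqref{E:union}, the union of its rational translates is the required set.

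(ii) Choose $r_n\leq1/n$ with $ng_n\phi(2r_n)\leq2^{-n}$. By Proposition \ref{P:chain} and the proof of (f)$\Rightarrow$(b), every admissible set is $(ng_n,r_n)$-small. For each $j$ it is covered by the balls of radius $r_n$ about the points of $S_n$, with $n\geq j$. The sum of $\phi$ over their diameters is at most $2^{1-j}$.
\end{proof}

\section{Realizing \texorpdfstring{$B$}{B} on the Whole Input Space}\label{S:whole}

The kernels on $[0,1]$ form a closed subset of $C([0,1]^2)$. Boundedness and continuity of the Gaussian process are Borel conditions on the kernel, since they can be expressed through expected maxima over finite sets of rational inputs. We show that admissibility of $[0,1]$ has no such description.

Let $\mathcal K$ be the space of non-empty compact subsets of $\{0,1\}^\N$, with the Hausdorff metric. Let $\mathcal K_0$ consist of those $\Gamma\in\mathcal K$ in which every element has only finitely many ones. By a theorem of Hurewicz, $\mathcal K_0$ is not analytic \cite[Section 27.B]{Ke}.

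\begin{theorem}\label{T:borel}
There is a continuous map $\Gamma\mapsto K^\Gamma$ from $\mathcal K$ to the kernels on $[0,1]$ such that:
\begin{itemize}
\item[(i)] $[0,1]$ is Gaussian bounded for every $K^\Gamma$;
\item[(ii)] if $\Gamma\in\mathcal K_0$ then $[0,1]$ is Hilbert admissible for $K^\Gamma$;
\item[(iii)] if $\Gamma\notin\mathcal K_0$ then $[0,1]$ is not admissible for $K^\Gamma$.
\end{itemize}
Consequently, the set of kernels for which $[0,1]$ is admissible is not analytic, and hence not Borel. The same holds for Hilbert admissibility.
\end{theorem}

\begin{proof}
Let $Y=(\N\cup\{\infty\})^\N$, each factor being the one-point compactification of $\N$. In $\ell^2$ put
$$w_{n,k}=\frac{2^{-n}e_{n,k}}{\sqrt{\log(k+1)}},\qquad w_{n,\infty}=0,\qquad\Psi(a,x)=\sum_na_nw_{n,x_n},$$
for $a\in\{0,1\}^\N$ and $x\in Y$. The terms are continuous and the series converges uniformly, so $\Psi$ is continuous.

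For $\Gamma\in\mathcal K$ define a retraction $R_\Gamma$ of $\{0,1\}^\N$ onto $\Gamma$ one digit at a time. Keep the next digit of $a$ if the string obtained still begins an element of $\Gamma$, and change it otherwise. The first $n$ digits of $R_\Gamma(a)$ depend only on the first $n$ digits of $a$ and on the set of initial strings of length $n$ occurring in $\Gamma$. Hence $R_\Gamma(a)$ is jointly continuous in $(\Gamma,a)$.

Fix a continuous map $t\mapsto(a(t),x(t))$ of the Cantor set $C\subset[0,1]$ onto $\{0,1\}^\N\times Y$. Define
$$\Phi_\Gamma(t)=\Psi\bigl(R_\Gamma(a(t)),x(t)\bigr)\qquad\text{for }t\in C,$$
and extend $\Phi_\Gamma$ affinely over each gap of $C$. Then
$$K^\Gamma(s,t)=\la\Phi_\Gamma(s),\Phi_\Gamma(t)\ra$$
is a kernel, and it depends continuously on $\Gamma$. We identify its RKHS $H$ with the closed span of the range of $\Phi_\Gamma$, so that evaluation at $t$ becomes $\la\Phi_\Gamma(t),\cdot\ra$.

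(i) With independent standard normal variables $\xi_{n,k}$, the expected maximum of the process over any finite set is at most
$$\sum_n2^{-n}\,\E\sup_k\frac{|\xi_{n,k}|}{\sqrt{\log(k+1)}}.$$
This is finite, by the Gaussian tail bound and a union bound over $k$.

(ii) If $\Gamma\in\mathcal K_0$ then $\Gamma$ is countable, and $\Psi(a,Y)$ is countable for each $a\in\Gamma$. So $\Phi_\Gamma(C)$ is countable, and Lemma \ref{L:HS} applies to it with $h_n=n$. Every other evaluation is a convex combination of two evaluations at points of $C$.

(iii) Let $a\in\Gamma$ have infinitely many ones. Since $R_\Gamma(a)=a$, every $\Psi(a,x)$ is a value of $\Phi_\Gamma$. Suppose that all evaluations are continuous in a measurable norm $|\cdot|$. Then the closed sets
$$Y_c=\bigl\{x\in Y:|\la\Psi(a,x),f\ra|\leq c|f|\text{ for all }f\in H\bigr\},\qquad c\in\N,$$
cover $Y$. By Baire's theorem some $Y_c$ contains a non-empty basic open set. Choose a coordinate $n$ with $a_n=1$ on which that open set places no restriction. Take two of its points that differ only there, with values $k$ and $\infty$. Subtracting, we find that $w_{n,k}\in H$ and
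$$|\la w_{n,k},f\ra|\leq2c|f|\qquad\text{for all }k\in\N,\ f\in H.$$
Apply this to $f_l=\sum_{l<k\leq2l}\xi_ke_{n,k}$. We obtain
$$2c|f_l|\geq2^{-n}\,\frac{\max_{l<k\leq2l}|\xi_k|}{\sqrt{\log(2l+1)}}.$$
As $l\to\infty$ the right side tends to $2^{-n}\sqrt2$ in probability. By fact (2) the left side tends to $0$ almost surely, a contradiction.

Finally, each of the two sets of kernels in the statement has inverse image $\mathcal K_0$. A continuous inverse image of an analytic set is analytic, so neither set is analytic.
\end{proof}

In particular, let $\Gamma$ consist of the single sequence $(1,1,\ldots)$. The Gaussian process of $K^\Gamma$ has continuous covariance and is bounded, yet no abstract Wiener space over its RKHS consists of functions on $[0,1]$ with continuous evaluations.

\appendix

\section{A covering lemma for groups}\label{A:cover}

We prove Lemma \ref{L:cover} by making separated translates of $U$ almost uncorrelated. The set is built on one small region after another, and each new piece is spread evenly relative to all translates of the earlier pieces.

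\begin{proof}[Proof of Lemma \ref{L:cover}]
Let $R=Q^{-1}Q$. Choose $\theta\in(0,1)$ with $\theta\,m(R)<\eta$, and then an integer $k\geq2$ with
\begin{equation}\label{E:k}
\frac{m(Q)}{k\theta^2}<\frac\eta2.
\end{equation}

Now let $r>0$. The function $\rho(x^{-1}t,y^{-1}t)$ is continuous and positive on the compact set of those $(x,y,t)\in Q^3$ with $\rho(x,y)\geq r$. So it is at least some $\delta>0$ there. Partition $R$ into Borel sets $R_1,\ldots,R_l$ of diameter less than $\delta$, and put $\tau=\eta\theta^2/(2l^2)$.

We choose inductively Borel sets $U_a\subset R_a$ with $m(U_a)=\theta\,m(R_a)$, such that the functions $\varphi_a=1_{U_a}-\theta1_{R_a}$ satisfy
\begin{equation}\label{E:orth}
\Bigl|\int_Q\varphi_b(x^{-1}t)\,\varphi_a(y^{-1}t)\,dm(t)\Bigr|\leq\tau\qquad\text{for all }b<a\text{ and }x,y\in Q.
\end{equation}
Suppose $U_1,\ldots,U_{a-1}$ have been chosen. Substituting $t=ys$, the integral in \eqref{E:orth} becomes $\int\varphi_a\psi\,dm$, where
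$$\psi(s)=1_Q(ys)\,\varphi_b(x^{-1}ys).$$
Left translation is continuous on $L^2(m)$. Hence, as $b<a$ and $x,y\in Q$ vary, these functions $\psi$ form a compact subset of $L^1(m)$. Choose finitely many integrable simple Borel functions such that each $\psi$ is within $\tau$ of one of them in $L^1(m)$. Partition $R_a$ into finitely many Borel cells on which all these simple functions are constant.

Since $\X$ is not discrete, $m$ has no atoms. So we can let $U_a$ take exactly the fraction $\theta$ of each cell. Then $\varphi_a$ integrates to zero against each of the simple functions. As $|\varphi_a|\leq1$, this gives \eqref{E:orth}.

Put $U_0=\bigcup_aU_a$ and $\varphi=\sum_a\varphi_a=1_{U_0}-\theta1_R$. Let $F\subset Q$ consist of $k$ points at mutual distances at least $r$. For distinct $x,y\in F$ and $t\in Q$, the points $x^{-1}t$ and $y^{-1}t$ lie in different sets $R_a$. Thus only terms with $a\neq b$ survive when the product below is expanded, and \eqref{E:orth} gives
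$$\Bigl|\int_Q\varphi(x^{-1}t)\,\varphi(y^{-1}t)\,dm(t)\Bigr|\leq l^2\tau.$$
The function $S(t)=\sum_{x\in F}\varphi(x^{-1}t)$ equals $-k\theta$ on $Q\setminus FU_0$. Therefore
$$k^2\theta^2\,m(Q\setminus FU_0)\leq\int_QS^2\,dm\leq k\,m(Q)+k^2l^2\tau.$$
By \eqref{E:k} and the choice of $\tau$, we get $m(Q\setminus FU_0)<\eta$. Finally $m(U_0)=\theta\,m(R)<\eta$, so we may take for $U$ any open set that contains $U_0$ and has measure less than $\eta$.
\end{proof}

\section{Proofs of Lemmas \ref{L:baire} and \ref{L:null}}\label{A:std}

Neither lemma is new. We give the short arguments in the forms used above.

\begin{proof}[Proof of Lemma \ref{L:baire}]
By inner regularity there is a compact set $C$ of positive measure that is disjoint from $\bigcup_p\bigcap_jO_j(p)$. The union of the relatively open null subsets of $C$ is null, by second countability. After removing it, we may assume that every non-empty relatively open subset of $C$ has positive measure.

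Fix a countable base for $\Omega$. For each $p\in D$ the closed sets $C\setminus O_j(p)$ cover $C$. By Baire's theorem there are an index $j$ and a basic open set $V$ such that $C\cap V$ is non-empty and disjoint from $O_j(p)$. Sort the points $p$ according to the pair $(j,V)$, of which there are countably many. The sets $C\cap V$ serve as the $C_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:null}]
Choose open sets $W_i\supset N$ with $m(W_i)<2^{-i}$. Exhaust $W_i$ by compact sets $L_{i,j}$, for $j\geq0$, with $L_{i,0}=\emptyset$ and $L_{i,j}\subset\operatorname{int}L_{i,j+1}$. The compact sets $L_{i,j+1}\setminus\operatorname{int}L_{i,j}$ cover $W_i$, and each point lies in at most two of them.

List all these compact sets, for all $i$ and $j$, as $M_1,M_2,\ldots$. Then $\sum_lm(M_l)\leq2$, and each point of $N$ lies in infinitely many $M_l$. Choose $l_1<l_2<\cdots$ with $\sum_{l\geq l_n}m(M_l)<\eta_n$. The sets $E_n=\bigcup_{l_n\leq l<l_{n+1}}M_l$ have the required properties.
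\end{proof}

\end{document}
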